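# When Strategic Robustness Makes Nonlinear Differential Games Well Posed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback Nash equilibria of deterministic differential games are governed by a Hamilton–Jacobi system that is generically ill posed in dimension two and higher. We show that strategic robustness can remove this obstruction at an explicit threshold. We consider control-affine games with quadratic input costs and smooth, possibly nonconvex, state costs, with data that are linear-quadratic at infinity. If the deviation penalties are aligned with the opponents' input costs, and the resulting *trust matrix* has spectral radius below one, the system becomes symmetric hyperbolic. For two players with penalties $m^iI$ and input weights $r^iI$, the condition is $m^1m^2<r^1r^2$, in every dimension. A feedback equilibrium then exists until the first two derivatives of its value blow up. It is unique among equilibria in which players and adversaries use Lipschitz policies, and it is stable under small smooth cost perturbations and small noise. For constant input matrices, with either independent inputs or no direct disturbance penalty, the condition is also necessary for solvability in Sobolev spaces for all terminal costs. Under additional stability and nonresonance conditions, we also construct local stationary equilibria that stabilize the nonlinear plant.

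**Index Terms:** Multi-agent control, Differential games, Robust control, Hamilton–Jacobi equations, Hyperbolic systems.

## I. Introduction

Vehicles, robots, and firms act through feedback on nonlinear systems, with objectives that are neither identical nor opposed. For one agent, or two in a zero-sum game, dynamic programming leads to a single Hamilton–Jacobi equation with a mature theory. For general-sum games it leads to a system of such equations. Without noise, this system is generically not hyperbolic once the state has dimension two [4]. Small oscillations in the costs are then amplified at a rate proportional to their frequency, however short the horizon. Practical methods solve linear-quadratic (LQ) approximations [5], but the nonlinear game need not have a smooth equilibrium nearby.

Velasevic, Lanzetti, and Mazumdar [1] recently proposed *strategically robust dynamic equilibria*. Each player faces a fictitious adversary, who controls the opponents' inputs and is charged for departing from their policies. A central message of [1] is that enough robustness makes equilibria unique and tractable. In closed loop, this is shown for discrete-time LQ games. There the value functions are quadratic, and the obstruction above does not appear.

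In this paper, we show that strategic robustness can remove the obstruction itself. At a Nash equilibrium, all players evaluate the future along the same trajectory. Their values are therefore transported at the same velocity, and coupling can split this repeated characteristic speed into a complex pair. Robust players plan along different fictitious trajectories, which separates the speeds. Our key observation is that one vector, the adversary's deviation, determines both the separation and the coupling. For aligned penalties, their ratio depends on the weights alone. The resulting threshold is finite and does not involve the drift, the state costs, or the dimension.

***Contributions.*** We study continuous-time control-affine games with quadratic input costs. For finite horizons, the data are smooth and LQ at infinity.

1. *Symmetry.* For aligned penalties, we factor the principal symbol through a constant trust matrix $\mu$. If $\rho(\mu)<1$, the system has a constant symmetrizer. Alignment covers two players with arbitrary input channels, and any number of players who share a channel and have no direct disturbance penalty.
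2. *Finite horizon.* Under this condition, we prove existence up to blow-up, uniqueness among Lipschitz equilibria, and Lipschitz dependence on costs and noise intensity. No convexity or weak coupling is required.
3. *Sharpness.* Suppose the input matrices are constant, and either the inputs are independent or there is no direct disturbance penalty. Then alignment with $\rho(\mu)<1$ is necessary for Sobolev-regular solutions to exist for all terminal costs. In particular, no positive definite penalties suffice for three or more players with independent inputs.
4. *Infinite horizon.* Under the same condition, a stationary LQ solution that satisfies a matrix inequality and finitely many nonresonance conditions extends to a locally stabilizing equilibrium of the nonlinear game.

***Related work.*** The equilibrium concept and its augmented-game form come from [1], which builds on [2] and on the risk-averse equilibria of [3]. These works originated the idea that robustness can improve tractability. Ill-posedness of the Nash system is due to Bressan and Shen [6]; see also [4]. They proposed semi-cooperative strategies, for which the system is weakly hyperbolic. The closest positive results for Nash equilibria concern a scalar state: small-variation solutions under a hyperbolicity hypothesis on the data [7], discounted games [8], and nonlinear perturbations of LQ games [9]. In higher dimension, one can add nondegenerate noise [10] or use approximate equilibria with public signals [11]. We know of no earlier well-posedness theorem for exact, deterministic, general-sum feedback equilibria that covers arbitrary smooth state costs in every dimension.

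Our analytic tools are classical. Given the symmetrizer, existence follows the energy method of Friedrichs and Kato [12]–[14]. The necessity of hyperbolicity goes back to Lax and Mizohata, with nonlinear versions by Métivier [15]. The stationary construction starts from the power series of Al'brekht and Lukes [16], [17].

***Notation.*** We write $\|z\|_M^2=z^\top Mz$, and $\rho(\cdot)$ for the spectral radius. The superscript $-i$ stacks the players other than $i$. The norm of the Sobolev space $H^k=H^k(\mathbb R^n;\mathbb R^N)$ is $\|\cdot\|_k$, and $[v]:=\|\nabla v\|_\infty+\|\nabla^2v\|_\infty$. For $N\times N$ matrices $\mathcal C_1,\dots,\mathcal C_n$, we write $\mathcal C\cdot\nabla=\sum_l\mathcal C_l\partial_l$. Given $\Theta\succ0$, a matrix $\mathcal C$ is *$\Theta$-symmetric* if $\Theta\mathcal C$ is symmetric. The smooth cutoff $\chi:\mathbb R^n\to[0,1]$ equals one for $|x|\le1$ and zero for $|x|\ge2$. Constants $C$ may change from line to line.

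## II. Dynamics, costs, and feedback equilibria

We consider $N\ge2$ players, with state $x\in\mathbb R^n$, inputs $u^j\in\mathbb R^{n_j}$, and dynamics
$$\dot x=f(x)+\sum_{j=1}^NB^j(x)u^j. \tag{1}$$
Player $i$ plans along the fictitious dynamics $\dot x=f+B^iu^i+B^{-i}d^i$, where an adversary chooses $d^i$. Given the opponents' policies $\pi^{-i}$, the augmented cost from $(t_0,x_0)$ is
$$J^i_{\rm aug}=g^i(x(T))+\int_{t_0}^T\Big(q^i(x)+\tfrac12\|u^i\|^2_{R^i}-\tfrac12\|d^i\|^2_{S^i}-\tfrac12\|d^i-\pi^{-i}(t,x)\|^2_{M^i}\Big)dt. \tag{2}$$
The input weight $R^i\succ0$, the direct disturbance penalty $S^i\succeq0$, and the deviation penalty $M^i\succ0$ are constant. The robust cost is the supremum of (2) over the adversary. This is the continuous-time form of the model in [1], and the Nash game is the formal limit $M^i\to\infty$.

**Assumption 1** (smooth data, LQ at infinity). The functions $f$, $B^j$, and $q^i$ are smooth. Outside some ball they equal $Ax$, constant matrices $\bar B^j\ne0$, and $\frac12x^\top Q^ix$. The terminal costs are $g^i=\frac12x^\top Q_T^ix+\gamma^i$, where $\gamma\in H^k$ for an integer $k>n/2+3$.

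Both the ball and the nonlinearity inside it may be arbitrarily large, and the state costs need not have a sign.

**Definition 1** (Lipschitz equilibrium). Let $\pi^i(t,x)$ and $\sigma^i(t,x)$ be policies of player $i$ and their adversary. Assume they are continuous, and globally Lipschitz in $x$ uniformly in $t\in[0,T]$. They form a *Lipschitz equilibrium* if
$$J^i_{\rm aug}(\pi^i,d^i,\pi^{-i})\le J^i_{\rm aug}(\pi^i,\sigma^i,\pi^{-i})\le J^i_{\rm aug}(u^i,\sigma^i,\pi^{-i}) \tag{3}$$
for all $i$, all $(t_0,x_0)$, and all square-integrable signals $u^i,d^i$. The middle term is the *value* $V^i(T-t_0,x_0)$.

Since the dynamics are deterministic, (3) also covers history-dependent deviations that generate such signals. As in [1, Lemma 10(a)], it implies that no player can lower their robust cost. Thus $\pi$ is a subgame-perfect strategically robust dynamic equilibrium.

For costates $p=(p^1,\dots,p^N)$, let $h^i(x,p^i;u,d,w)$ be $p^i\cdot(f+B^iu+B^{-i}d)$ plus the integrand of (2), with $w$ in place of $\pi^{-i}$. Define
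$$\hat u^i=-(R^i)^{-1}(B^i)^\top p^i,\qquad \hat d^i=(S^i+M^i)^{-1}\big((B^{-i})^\top p^i+M^i\hat u^{-i}\big), \tag{4}$$
and $\mathcal H^i(x,p):=h^i(x,p^i;\hat u^i,\hat d^i,\hat u^{-i})$. Completing squares gives
$$h^i(x,p^i;u,d,\hat u^{-i})=\mathcal H^i+\tfrac12\|u-\hat u^i\|^2_{R^i}-\tfrac12\|d-\hat d^i\|^2_{S^i+M^i}. \tag{5}$$
In terms of the time to go $\tau=T-t$, the Hamilton–Jacobi system is
$$\partial_\tau V=\mathcal H(x,\nabla V),\qquad V(0,\cdot)=g. \tag{6}$$

**Lemma 1** (equivalence). Let Assumption 1 hold.

(a) If $V\in C^1$ solves (6), and the policies (4) with $p=\nabla V$ are uniformly Lipschitz in $x$, then they form a Lipschitz equilibrium with value $V$.

(b) The value of any Lipschitz equilibrium is locally Lipschitz, with $|V|\le C(1+|x|^2)$ and $|\nabla V|\le C(1+|x|)$. Almost everywhere, it satisfies (6) and the policies are given by (4).

Let $\bar{\mathcal H}$ be the Hamiltonian of the LQ data $(A,\bar B^j,Q^i)$, and write $Px=(P^1x,\dots,P^Nx)$. The identities $\frac12x^\top\dot P^ix=\bar{\mathcal H}^i(x,Px)$, with $P^i(0)=Q^i_T$, are coupled Riccati equations for symmetric matrices $P^i(\tau)$. Let $T_{\rm LQ}\in(0,\infty]$ be their maximal existence time. For $T<T_{\rm LQ}$, we call a $C^1$ solution of (6) *regular* if
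$$V^i=\tfrac12x^\top P^i(\tau)x+v^i(\tau,x),\qquad \sup_{\tau\le T}\|v(\tau)\|_k<\infty. \tag{7}$$
In words, the value is as regular as the terminal cost. By Sobolev embedding and Lemma 1(a), a regular solution generates a Lipschitz equilibrium, which we also call regular.

**Example 1** (motivating). Let $\dot x=u^1+u^2$ on $\mathbb R$, with $R^i=1$, $S^i=0$, and $M^i=m$. Suppose the players pull in opposite directions, so that $p=(1,-1)$. Linearizing (6) there gives
$$\partial_\tau w=\begin{bmatrix}1/m&-1\\1&-1/m\end{bmatrix}\partial_xw,$$
with eigenvalues $\pm\sqrt{m^{-2}-1}$. For $m>1$, including the Nash limit, a perturbation of frequency $\xi$ can grow like $\exp(\tau|\xi|\sqrt{1-m^{-2}})$. For $m<1$, perturbations travel as bounded waves.

## III. The finite-horizon setting: symmetry, well-posedness, and sharpness

Assumption 1 holds throughout this section.

### A. The trust matrix

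Let $G^j:=B^j(R^j)^{-1}(B^j)^\top$ and $\Gamma^i:=B^{-i}(M^i)^{-1}(B^{-i})^\top$. These matrices measure how cheaply player $j$ and adversary $i$ can move the state.

**Definition 2** (aligned penalties). The penalties are *aligned* if there are constants $\mu_{ij}>0$, $i\ne j$, such that either

(i) $N=2$, $M^1=\mu_{12}R^2$, and $M^2=\mu_{21}R^1$; or

(ii) every $S^i=0$, and $G^j(x)=\mu_{ij}\Gamma^i(x)$ for all $x$ and all $i\neq j$.

With $\mu_{ii}:=0$, we call $\mu=[\mu_{ij}]$ the *trust matrix*.

**Remark 1** (level of trust). Smaller entries of $\mu$ mean more robust players.

- In case (i), each player measures deviations in the opponent's own input metric, and $f$, $B^j$, $q^i$, and $S^i$ are unrestricted. For $R^i=r^iI$ and $M^i=m^iI$, alignment is automatic, and $\rho(\mu)<1$ reads $m^1m^2<r^1r^2$.
- Case (ii) covers a shared channel. If $B^j=B(x)$, $R^j=rI$, and $M^i=mI$, then $\rho(\mu)=m/r$ for every $N$.

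The *symbol* of (6) is the $N\times N$ matrix $\mathcal A(x,p;\xi)=\sum_l\xi_l\mathcal A_l(x,p)$ with entries $\xi\cdot\nabla_{p^j}\mathcal H^i$. Let $F:=f+\sum_jB^j\hat u^j$ be the true drift, and let $e^i:=\hat d^i-\hat u^{-i}$ be the deviation of adversary $i$. Denote by $M^{i,j}$ the block column of $M^i$ that belongs to player $j$.

**Lemma 2** (symmetrization). For arbitrary penalties,
$$\mathcal A_{ii}=\xi\cdot F+\xi^\top B^{-i}e^i,\qquad \mathcal A_{ij}=-\xi^\top B^j(R^j)^{-1}(M^{i,j})^\top e^i\quad(j\ne i). \tag{8}$$
For aligned penalties,
$$\mathcal A(x,p;\xi)=(\xi\cdot F)\,I+\operatorname{diag}\big(\xi^\top B^{-i}e^i\big)\,(I-\mu). \tag{9}$$
In that case, $\mu_{ij}=\theta_j/\zeta_i$ for $i\neq j$, with positive constants $\theta_j,\zeta_i$. The constant matrix $\Theta:=\operatorname{diag}(\theta_i\zeta_i)(I-\mu)$ is symmetric, and so is $\Theta\mathcal A(x,p;\xi)$ for all $(x,p,\xi)$. Finally, $\Theta\succ0$ if and only if $\rho(\mu)<1$.

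### B. Existence, uniqueness, and stability

> **Theorem 3** (well-posedness in the finite horizon). Let Assumption 1 hold, and let the penalties be aligned with $\rho(\mu)<1$.
>
> (a) *Existence.* There is $T^\star\in(0,T_{\rm LQ}]$ such that a regular equilibrium exists on every horizon $T<T^\star$. If $T^\star<T_{\rm LQ}$, then $\int_0^{T^\star}[v(\tau)]\,d\tau=\infty$.
>
> (b) *Uniqueness.* On any horizon, there is at most one Lipschitz equilibrium.
>
> (c) *Stability.* Fix $T<T^\star$. Let $\varepsilon\ge0$, $\gamma'\in H^k$, and $\varrho\in C([0,T];H^k)$. If $\delta:=\varepsilon+\|\gamma'\|_k+\sup_\tau\|\varrho\|_k$ is sufficiently small, then
> $$\partial_\tau\tilde V=\mathcal H(x,\nabla\tilde V)+\varepsilon\Delta\tilde V+\varrho,\qquad \tilde V(0,\cdot)=g+\gamma', \tag{10}$$
> has a classical solution on $[0,T]$ whose policies (4) are uniformly within $C\delta$ of the equilibrium policies.

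System (10) is the dynamic programming system for perturbed costs and additive noise $\sqrt{2\varepsilon}\,dW$. Part (c) therefore identifies the deterministic equilibrium as a vanishing-noise limit, at rate $O(\varepsilon)$.

Some restriction on the horizon is to be expected in (a), since value functions develop kinks already in nonconvex optimal control. Near an LQ game, the Riccati equations impose the only restriction.

**Corollary 4** (persistence of LQ equilibria). Consider an LQ game with nonzero input matrices, aligned penalties, and $\rho(\mu)<1$, and fix $T<T_{\rm LQ}$. Add $\delta$ times fixed smooth, compactly supported functions to $f$, $q$, and $g$. For all small $|\delta|$, the resulting game has a unique Lipschitz equilibrium on $[0,T]$. Its policies are uniformly within $C|\delta|$ of the linear ones.

### C. Sharpness

We now show that, in two broad classes of games, both alignment and the threshold are forced.

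> **Theorem 5** (characterization of solvability). Let Assumption 1 hold with constant input matrices. Suppose that either every $S^i=0$, or $[B^1\ \cdots\ B^N]$ has full column rank. The following are equivalent.
>
> (a) The penalties are aligned and $\rho(\mu)<1$.
>
> (b) For every $\gamma\in H^k$, a regular equilibrium exists on some positive horizon.
>
> If (a) fails, there is a nonempty open set $\mathcal O\subset H^k$ such that, for all $\gamma\in\mathcal O$ outside a meager set, no regular equilibrium exists on any positive horizon.

The theorem concerns regular equilibria and does not exclude rougher ones. Its threshold differs from the open-loop monotonicity certificate of [1, Corollary 4]. With vanishing state and disturbance weights, that certificate reads $m^1m^2<16r^1r^2$, whereas the feedback problem requires $m^1m^2<r^1r^2$.

## IV. The infinite-horizon setting

We now consider undiscounted regulation, with $T=\infty$ and $g=0$. The cost is the limit superior of the finite-horizon integrals. Assumption 1 is replaced by local hypotheses: the data are smooth near the origin, $f(0)=0$, and $q^i=\frac12x^\top Q^ix+O(|x|^3)$. Bars now refer to the LQ approximation, with $A=Df(0)$ and $\bar B^j=B^j(0)\ne0$.

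Let $P$ solve the algebraic Riccati equations $\bar{\mathcal H}(x,Px)=0$. Denote by $A^0_{\rm CL}$ the resulting true closed-loop matrix, and by $A^i_{\rm CL}$ the fictitious one of player $i$.

**Assumption 2** (stability and nonresonance).

(i) There is $X\succ0$ such that $XE+E^\top X\prec0$ for $E=A^0_{\rm CL}$ and for each $E=A^0_{\rm CL}+(1+\rho(\mu))(A^i_{\rm CL}-A^0_{\rm CL})$.

(ii) The operator $\mathcal L:=\sum_l\bar{\mathcal A}_l(x,Px)\partial_l$ is injective on $\mathbb R^N$-valued homogeneous polynomials of each degree at least three.

Condition (i) is a linear matrix inequality. The proof shows that it implies (ii) in all large degrees, so (ii) asks that finitely many determinants be nonzero.

> **Theorem 6** (existence and uniqueness in the infinite horizon). In this setting, let the penalties be aligned near the origin with $\rho(\mu)<1$, and let Assumption 2 hold. For every sufficiently large integer $\ell$:
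>
> (a) The system $\mathcal H(x,\nabla V)=0$ has a $C^\ell$ solution near the origin with $V^i=\frac12x^\top P^ix+O(|x|^3)$. Any two such solutions agree near the origin.
>
> (b) Under the policies (4), a small ellipsoid $\Omega=\{x^\top Xx<\omega\}$ is invariant for the true closed loop and for all fictitious ones, and their trajectories converge exponentially to zero. Moreover, (3) holds for all $x_0\in\Omega$ and all deviations whose trajectories remain in $\Omega$ and converge to zero.

## V. Examples

*1) Agents with their own actuators.* Let $\dot x^i=f^i(x^1,x^2)+b^i(x^i)u^i$, with $R^i=r^iI$ and $M^i=m^iI$. Take any costs allowed by Assumption 1, such as nonconvex collision penalties. Theorem 3 applies whenever $m^1m^2<r^1r^2$. If the $b^i$ are constant with full column rank, Theorem 5 shows that this inequality is exact. With three or more such agents, the matrices $G^j$ have different ranges, so alignment is impossible. Every choice of penalties then admits terminal costs with no regular equilibrium.

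*2) Collaborative regulation.* Let $\dot x=f(x)+B^1(x)u^1+B^2(x)u^2$ on $\mathbb R^n$, with $f=O(|x|^2)$, $B^j(0)=I$, and $q^i=\frac12|x|^2+O(|x|^3)$. Take $R^i=I$, $S^i=sI$, and $M^i=mI$, where $m<1<s$. Then $\rho(\mu)=m$, and the Riccati equations are solved by
$$P^i=\bar pI,\qquad \bar p=\Big(1+m-\frac{(1-m)^2}{s+m}\Big)^{-1/2}.$$
We have $A^0_{\rm CL}=-2\bar pI$ and $A^i_{\rm CL}-A^0_{\rm CL}=\bar p\frac{1+s}{s+m}I$. The second matrix in Assumption 2(i) is $\bar p\frac{(1-m)(1-s)}{s+m}I\prec0$.

In degree $j$, the operator $\mathcal L$ is multiplication by $j\bar p\big(\frac{1+s}{s+m}(I-\mu)-2I\big)\prec0$, so there are no resonances. Theorem 6 therefore applies in every dimension and for all smooth higher-order terms, which may differ between the players.

## VI. Conclusion

Aligned penalties with $\rho(\mu)<1$ turn the Hamilton–Jacobi system of a control-affine game with quadratic input costs into a symmetric hyperbolic system. This yields feedback equilibria that exist up to blow-up, are unique in the Lipschitz class, and are stable. In the classes of Theorem 5, no other positive definite penalties give regular solutions for all terminal costs. Continuation past singularities remains open, as does a well-posed robust model for three or more independently actuated agents.

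## VII. Proofs

We use repeatedly that $\mathcal H$ is quadratic in $p$, so that
$$\mathcal H(x,\nabla V)-\mathcal H(x,\nabla V')=\sum_l\tfrac12\big(\mathcal A_l(x,\nabla V)+\mathcal A_l(x,\nabla V')\big)\partial_l(V-V'). \tag{11}$$

### A. Equivalence and symmetrization

**Proof of Lemma 1.** (a) Differentiate $V^i(T-t,x(t))$ along any fictitious trajectory. By (5) and (6),
$$J^i_{\rm aug}=V^i(T-t_0,x_0)+\tfrac12\int_{t_0}^T\big(\|u^i-\hat u^i\|^2_{R^i}-\|d^i-\hat d^i\|^2_{S^i+M^i}\big)dt. \tag{12}$$
This gives both inequalities in (3).

(b) The fictitious closed loops are globally Lipschitz in $x$. Their trajectories thus have size and speed $O(1+|x_0|)$, and are Lipschitz in $x_0$. The running and terminal costs have local Lipschitz constants $O(1+|x|)$. This gives the stated bounds and local Lipschitz continuity in $(\tau,x)$.

Consider an interior point where $V$ is differentiable. Let player $i$ use a constant input $u$ for a short time and then return to $\pi^i$. Dividing (3) by that time and letting it vanish, and then doing the same for the adversary, gives
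$$h^i(x,\nabla V^i;\pi^i,d,\pi^{-i})\le\partial_\tau V^i\le h^i(x,\nabla V^i;u,\sigma^i,\pi^{-i})\qquad\forall u,d.$$
Hence $(\pi^i,\sigma^i)$ is the saddle point of $h^i$, with value $\partial_\tau V^i$. This forces $\pi^i=\hat u^i$ for every $i$, then $\sigma^i=\hat d^i$, and finally (6). ∎

**Proof of Lemma 2.** The function $h^i$ is stationary in $(u,d)$ at $(\hat u^i,\hat d^i)$. Therefore
$$\nabla_{p^i}\mathcal H^i=f+B^i\hat u^i+B^{-i}\hat d^i=F+B^{-i}e^i.$$
For $j\ne i$, only the dependence through $w=\hat u^{-i}$ contributes. Since $\nabla_wh^i=M^ie^i$, we obtain (8).

In case (i), $B^j(R^j)^{-1}M^ie^i=\mu_{ij}B^{-i}e^i$. In case (ii), $M^ie^i=(B^{-i})^\top p^i$. Then $B^{-i}e^i=\Gamma^ip^i$ and $\mathcal A_{ij}=-\xi^\top G^jp^i=-\mu_{ij}\xi^\top\Gamma^ip^i$. Both cases give (9).

In case (i), take $\theta=(\mu_{21},\mu_{12})$ and $\zeta=(1,1)$. In case (ii), take $\theta_j=\operatorname{tr}G^j$ and $\zeta_i=\operatorname{tr}\Gamma^i$, evaluated with the matrices $\bar B^j$.

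Let $D_0=\operatorname{diag}(\theta_i\zeta_i)$. The off-diagonal entries of $\Theta=D_0(I-\mu)$ are $-\theta_i\theta_j$, so $\Theta$ is symmetric. For any diagonal $D$, the matrix
$$\Theta D(I-\mu)=\Theta DD_0^{-1}\Theta$$
is symmetric, and hence so is $\Theta\mathcal A$. Finally, $\Theta$ is congruent to $I-\tilde\mu$, where $\tilde\mu:=D_0^{1/2}\mu D_0^{-1/2}$ is symmetric and entrywise nonnegative. The largest eigenvalue of $\tilde\mu$ is $\rho(\mu)$ by the Perron–Frobenius theorem. ∎

### B. A general well-posedness principle

We give the classical energy argument [14, Ch. 16] in a form that allows coefficients of linear growth. On $[0,T]$, consider
$$\partial_\tau v=\phi+\mathcal B\cdot\nabla v+\mathcal Q(x,\nabla v)+\varepsilon\Delta v,\qquad 0\le\varepsilon\le1. \tag{13}$$
Here $k>n/2+3$ and $\phi\in C([0,T];H^k)$. The matrices $\mathcal B_l(\tau,x)$ are smooth, with bounded $x$-derivatives of every positive order. The components of $\mathcal Q(x,p)$ are quadratic forms in $p$, whose coefficients are bounded together with all their derivatives. We write $\mathcal Q_l$ for the Jacobian of $\mathcal Q$ with respect to $(p^1_l,\dots,p^N_l)$.

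**Lemma 7** (energy method). Suppose that $\mathcal B_l$ and $\mathcal Q_l$ are $\Theta$-symmetric for a constant $\Theta\succ0$. For each $v(0)\in H^k$, equation (13) has a unique local classical solution that is bounded in $H^k$. It satisfies
$$\|v(\tau)\|_k\le C\big(\|v(0)\|_k+\sup\|\phi\|_k\big)\exp\Big(C\int_0^\tau(1+[v])\Big), \tag{14}$$
with $C$ independent of $\varepsilon$. It extends within $[0,T]$ as long as $\int[v]$ stays finite.

**Proof.** *Step 1: a linear estimate.* Let $\mathcal C_l$ be continuous, $\Theta$-symmetric, and Lipschitz in $x$ with a bounded constant $L(\tau)$. Let $w,h\in L^\infty(0,T;L^2)$, with $w$ weakly continuous, satisfy $\partial_\tau w=\mathcal C\cdot\nabla w+\varepsilon\Delta w+h$. We claim that
$$\|w(\tau)\|_0^2\le C\|w(0)\|_0^2+C\int_0^\tau\big(L\|w\|_0^2+\|h\|_0\|w\|_0\big). \tag{15}$$

Let $\mathcal J_\eta$ be convolution with a standard even mollifier $j_\eta$. Then
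$$[\mathcal J_\eta,\mathcal C_l\partial_l]w(x)=\int\partial_lj_\eta(x-y)\big(\mathcal C_l(y)-\mathcal C_l(x)\big)w(y)\,dy-\mathcal J_\eta\big((\partial_l\mathcal C_l)w\big)(x).$$
By Young's inequality, its $L^2$ norm is at most $CL\|w\|_0$. Multiply the equation for $w_\eta=\mathcal J_\eta w$ by $\chi(x/R)\Theta w_\eta$. By symmetry,
$$2w_\eta^\top\Theta\mathcal C_l\partial_lw_\eta=\partial_l(w_\eta^\top\Theta\mathcal C_lw_\eta)-w_\eta^\top\Theta(\partial_l\mathcal C_l)w_\eta. \tag{16}$$
Now integrate by parts. Terms containing the gradient of the cutoff vanish as $R\to\infty$, because $\mathcal C_l=O(1+|x|)$. The Laplacian contributes a nonpositive term. Letting $\eta\to0$ proves (15).

*Step 2: higher derivatives.* For $|\alpha|\le k$, Leibniz's rule gives
$$\partial_\tau\partial^\alpha v=\mathcal C\cdot\nabla\partial^\alpha v+\varepsilon\Delta\partial^\alpha v+h_\alpha,\qquad \mathcal C_l=\mathcal B_l+\mathcal Q_l(x,\nabla v). \tag{17}$$
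The remainder $h_\alpha$ consists of $\partial^\alpha\phi$ and two kinds of terms:

- *Linear terms:* multiples of $\partial^\beta\mathcal B\cdot\nabla\partial^{\alpha-\beta}v$, with $\beta\ne0$.
- *Quadratic terms:* products $\partial^\beta v\,\partial^{\beta'}v$, times coefficients of $\mathcal Q$ or their derivatives. Here $1\le|\beta|\le|\beta'|\le\max\{|\alpha|,1\}$ and $|\beta|+|\beta'|\le|\alpha|+2$.

We use the product inequality [14, Ch. 13, §3]: if $|\beta|+|\beta'|\le j$, then
$$\|\partial^\beta a\,\partial^{\beta'}b\|_0\le C(\|a\|_\infty\|b\|_j+\|a\|_j\|b\|_\infty). \tag{18}$$
Quadratic terms with $|\beta|\le2$ are bounded directly by $C[v]\|v\|_k$. For the others, apply (18) to entries of $\nabla^2v$, with $j=k-2$. Thus, without any use of symmetry,
$$\|h_\alpha\|_0\le C\|\phi\|_k+C(1+[v])\|v\|_k. \tag{19}$$
Applying (15) with $L=C(1+[v])$, and then Gronwall's inequality, gives (14).

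The difference of two solutions $v,\tilde v$ solves a linear equation with coefficients $\mathcal B_l+\frac12\mathcal Q_l(x,\nabla v+\nabla\tilde v)$. Hence (15) also gives uniqueness.

*Step 3: existence.* Consider the ordinary differential equation in $H^k$
$$\partial_\tau v=\mathcal J_\eta\big\{\phi+\chi(\eta x)\mathcal B\cdot\nabla\mathcal J_\eta v+\mathcal Q(x,\nabla\mathcal J_\eta v)+\varepsilon\Delta\mathcal J_\eta v\big\}.$$
The derivatives of $\chi(\eta x)\mathcal B_l$ of positive order are bounded uniformly in $\eta\le1$. Since $\mathcal J_\eta$ is a self-adjoint contraction, (16) and (19), applied to $\mathcal J_\eta v$, give
$$\frac{d}{d\tau}\|\Theta^{1/2}v\|_k^2\le C\big(\|\phi\|_k^2+\|v\|_k^2+\|v\|_k^3\big).$$
The approximations are therefore bounded in $H^k$ on a common interval. Its length depends on the initial datum only through $\|v(0)\|_k$.

Their time derivatives are bounded in $H^{k-2}_{\rm loc}$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^2_{\rm loc}$, uniformly in time, to a classical solution. The continuation statement follows from (14) by restarting. ∎

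### C. Proofs for the finite-horizon setting

Substituting (7) turns (6) into (13) with $\varepsilon=0$ and $v(0)=\gamma$. Here $\mathcal Q$ is the part of $\mathcal H$ that is homogeneous of degree two in $p$, and
$$\phi=\mathcal H(x,Px)-\bar{\mathcal H}(x,Px),\qquad \mathcal B_l=\mathcal A_l(x,Px).$$
Outside a ball, $\phi$ vanishes, $\mathcal B_l$ is linear in $x$, and $\mathcal Q$ has constant coefficients. The standing conditions on (13) thus hold for every $T<T_{\rm LQ}$.

**Proof of Theorem 3.** (a) By Lemma 2, both $\mathcal B_l$ and $\mathcal Q_l(x,p)=\mathcal A_l(x,p)-\mathcal A_l(x,0)$ are $\Theta$-symmetric. Lemmas 7 and 1(a) give the claim.

(b) Let $W$ be the difference of the values of two Lipschitz equilibria. By Lemma 1(b) and (11), $\partial_\tau W=\mathcal C\cdot\nabla W$ almost everywhere, and $W(0)=0$.

Formula (9) expresses $\mathcal A_l(x,\nabla V)$ through the policies alone, since $F=f+\sum_jB^j\pi^j$ and $e^i=\sigma^i-\pi^{-i}$. Hence $\mathcal C_l$ is $\Theta$-symmetric and globally Lipschitz in $x$, even if $\nabla V$ is not.

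For $\varphi=(1+|x|^2)^{-n-3}$, we have $|\partial_l(\varphi\,\mathcal C_l)|\le C\varphi$. The growth bounds of Lemma 1(b) allow us to integrate (16) against $\varphi$, which yields
$$\frac d{d\tau}\int W^\top\Theta W\varphi\le C\int W^\top\Theta W\varphi.$$
Thus $W=0$. The policies agree almost everywhere by (4), and everywhere by continuity.

(c) Write $\tilde V^i=\frac12x^\top P^ix+\varepsilon\int_0^\tau\operatorname{tr}P^i+\tilde v^i$. Then $\tilde v$ solves (13) with source $\phi+\varrho$, so it exists locally. Consider any interval $[0,\tau]$ of existence on which
$$\int_0^\tau[\tilde v]\le1+\int_0^T[v]. \tag{20}$$
There, (14) bounds $\|\tilde v\|_k$ uniformly for $\delta\le1$. The difference $z=\tilde v-v$ satisfies
$$\partial_\tau z=\mathcal C\cdot\nabla z+\varepsilon\Delta z+\varepsilon\Delta v+\varrho,\qquad\mathcal C_l=\mathcal B_l+\tfrac12\mathcal Q_l(x,\nabla v+\nabla\tilde v).$$
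For $|\alpha|\le k-2$, we have $\|[\partial^\alpha,\mathcal C_l]\partial_lz\|_0\le C\|z\|_{k-2}$. Indeed, the terms that are not bounded directly are products of derivatives of $\nabla^2(v+\tilde v)$ and $\nabla z$, of total order at most $k-3$. They are handled by (18), since $H^{k-3}\subset L^\infty$.

Now (15) gives $\|z\|_{k-2}\le C\delta$. By interpolation, $[z]\le C\|z\|_{k-1}\le C\delta^{1/2}$. For small $\delta$, inequality (20) therefore holds with $1/2$ in place of $1$. By continuity and Lemma 7, $\tilde v$ extends to $[0,T]$. Finally, $\|\nabla z\|_\infty\le C\delta$, and (4) gives the bound on the policies. ∎

**Proof of Corollary 4.** Here $\|\phi\|_k+\|\gamma\|_k=O(|\delta|)$, and the constants in (14) are uniform for $|\delta|\le1$. As long as $\int[v]\le1$, we get $\|v\|_k\le C|\delta|$. For small $|\delta|$, this keeps $\int[v]$ below $1/2$, so the solution extends to $[0,T]$. Uniqueness is Theorem 3(b). ∎

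**Proof of Theorem 5.** By Theorem 3, (a) implies (b). Suppose that (a) fails. Steps 1 and 2 construct a vector $\xi_0\ne0$ and a nonempty open set $\mathcal O\subset H^k$ with the following property:

(★) For each $\gamma\in\mathcal O$, there is $x_0$ such that $\mathcal A(x_0,\nabla g(x_0);\xi_0)$ is not diagonalizable over $\mathbb R$.

It is enough to find a nonreal eigenvalue at one costate $p$. This is because $\nabla g(x_0)$ can be prescribed, and nonreal eigenvalues persist under perturbation.

*Step 1: penalties that are not aligned.* By (8), the matrix $\mathcal A':=\mathcal A-(\xi\cdot F)I$ has entries
$$\mathcal A'_{ii}=(Z^{ii}\xi)\cdot y^i,\qquad\mathcal A'_{ij}=-(Z^{ij}\xi)\cdot y^i,$$
where the $Z^{ij}$ are nonzero matrices and the vectors $y^i$ can be chosen independently:

- If every $S^i=0$, take $y^i=p^i$, $Z^{ii}=\Gamma^i$, and $Z^{ij}=G^j$.
- In the full-rank case, take $y^i=e^i$, $Z^{ii}=(B^{-i})^\top$, and $Z^{ij}=M^{i,j}(R^j)^{-1}(B^j)^\top$. Any $e$ is attained by solving $(B^i)^\top p^i=0$ and $(B^{-i})^\top p^i=(S^i+M^i)e^i$.

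Let $\Xi$ be the open dense set of $\xi$ for which $Z^{ij}\xi\ne0$ for all $i,j$. Suppose that $Z^{ii}\xi$ and $Z^{ij}\xi$ are linearly independent for some $\xi\in\Xi$ and some $i\ne j$. Choose $y^j$ with $\mathcal A'_{ji}=1$. Choose $y^i$ with $\mathcal A'_{ii}=0$ and $\mathcal A'_{ij}=-a$, and set the remaining vectors to zero. The spectrum of $\mathcal A'$ then contains that of
$$\begin{bmatrix}0&-a\\1&\mathcal A'_{jj}\end{bmatrix},$$
which is nonreal for large $a$. This gives (★).

Otherwise, $Z^{ij}\xi=\mu_{ij}(\xi)Z^{ii}\xi$ on $\Xi$, and we show that the penalties are aligned. Suppose first that $Z^{ii}$ has rank at least two. For generic pairs $\xi,\xi'$, the vectors $Z^{ii}\xi$ and $Z^{ii}\xi'$ are independent. Linearity then gives $\mu_{ij}(\xi)=\mu_{ij}(\xi+\xi')=\mu_{ij}(\xi')$, so $\mu_{ij}$ is constant by continuity.

Suppose next that $Z^{ii}$ has rank one. In the first case, $Z^{ii}$ and $Z^{ij}$ are symmetric with the same one-dimensional range. In the second, $N=2$ and $n_j=1$. Either way, they are proportional.

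Thus $Z^{ij}=\mu_{ij}Z^{ii}$ for all $i\neq j$. In the first case, this is Definition 2(ii). In the second, comparing ranks gives $N=2$, and then $M^i=\mu_{ij}R^j$, which is Definition 2(i).

*Step 2: aligned penalties with $\rho(\mu)\ge1$.* Let $c_i=\theta_i/(\theta_i+\zeta_i)\in(0,1)$. Then
$$I-\mu=\operatorname{diag}(\zeta)^{-1}(I-\mathbf 1c^\top)\operatorname{diag}(\theta+\zeta).$$
If $\sum c_i<1$, the positive vector $z_i=1/(\theta_i+\zeta_i)$ would satisfy $\mu z<z$, forcing $\rho(\mu)<1$. Hence $\sum c_i\ge1$.

Fix $\xi_0\in\Xi$. By (9), $\mathcal A'$ is similar to
$$\operatorname{diag}(b)(I-\mathbf 1c^\top),\qquad b_i=(1+\theta_i/\zeta_i)\,(Z^{ii}\xi_0)\cdot y^i, \tag{21}$$
and the linear map $p\mapsto b$ is onto $\mathbb R^N$.

Suppose that $\sum c_i>1$. Let $j$ be the first index with $c_1+\dots+c_j>1$. Put $c'=c_1+\dots+c_{j-1}\in(0,1]$ and $c''=c_j$. Take $b=(b',\dots,b',b'',0,\dots,0)$, with $b''$ in position $j$. Vectors with this pattern form an invariant plane of (21), on which it acts as
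$$\begin{bmatrix}b'(1-c')&-b'c''\\-b''c'&b''(1-c'')\end{bmatrix}.$$
The discriminant is $\big(b'(1-c')-b''(1-c'')\big)^2+4b'b''c'c''$. This quadratic form in $(b',b'')$ is indefinite, because $c'c''>(1-c')(1-c'')\ge0$. Some choice therefore gives nonreal eigenvalues.

Suppose that $\sum c_i=1$. Then (21) annihilates $\mathbf 1$. If all $b_i\ne0$ and $\sum c_i/b_i=0$, it maps $(1/b_i)_i$ to $\mathbf 1$, so it has a nontrivial Jordan block.

A gradient can be prescribed along a line segment. We can therefore choose a smooth $\gamma$ such that, along a segment, $b(\nabla g)$ has signs $(+,-,\dots,-)$, while $\sum c_i/b_i$ has opposite signs at the endpoints. Both properties are open in $H^k$. The intermediate value theorem gives (★).

*Step 3: nonexistence.* For integers $\Lambda>1/T_{\rm LQ}$, let $E_\Lambda$ be the set of $\gamma$ that admit a regular solution on $[0,1/\Lambda]$ with $\sup\|v\|_k\le\Lambda$. The compactness argument in Lemma 7 shows that $E_\Lambda$ is closed. By Baire's theorem, it suffices to show that $E_\Lambda$ has no interior point in $\mathcal O$.

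Suppose that $\gamma$ is such a point. Take $x_0$ from (★), and set $\mathcal A^0_l=\mathcal A_l(x_0,\nabla g(x_0))$. Relabel the coordinates so that $(\xi_0)_1\ne0$. For $\psi\in C_c^\infty$ with small $H^k$ norm and $\lambda\ge1$, the data
$$\gamma_\lambda=\gamma+\lambda^{n/2-k}\psi(\lambda(x-x_0))$$
belong to $E_\Lambda$. Let $v_\lambda$ be corresponding solutions, and put $w_\lambda=\partial_1^kv_\lambda$. By (17) and (19),
$$\partial_\tau w_\lambda=\sum_l\partial_l(\mathcal C^\lambda_lw_\lambda)+h_\lambda,$$
where $w_\lambda$ and $h_\lambda$ are bounded in $L^2$, uniformly in $\tau$, $\lambda$, and $\psi$.

By (13), $\partial_\tau\nabla v_\lambda$ is locally uniformly bounded. The matrices $\mathcal C^\lambda_l$ are thus uniformly Lipschitz in $(\tau,x)$ near $(0,x_0)$. Also, $\mathcal C^\lambda_l(0,x_0)\to\mathcal A^0_l$. Now rescale, preserving the $L^2$ norm:
$$\tilde w_\lambda(t,y)=\lambda^{-n/2}w_\lambda(t/\lambda,\,x_0+y/\lambda),\qquad0\le t\le\lambda/\Lambda.$$
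The rescaled coefficients converge locally uniformly to $\mathcal A^0_l$, and the rescaled source is $O(1/\lambda)$ in $L^2$. The initial data converge to $\partial_1^k\psi$ in $L^2_{\rm loc}$, since the $L^2$ norm of $\partial_1^k\gamma$ on shrinking balls tends to zero.

A weak-∗ limit $\tilde w\in L^\infty(0,\infty;L^2)$ therefore solves $\partial_t\tilde w=\mathcal A^0\cdot\nabla\tilde w$, with $\tilde w(0)=\partial_1^k\psi$. Taking Fourier transforms and scaling $\psi$ gives
$$\int|\xi_1|^{2k}\big|e^{\mathrm it\mathcal A^0(\xi)}\hat\psi(\xi)\big|^2d\xi\le C\|\psi\|_k^2,\qquad \mathcal A^0(\xi)=\sum_l\xi_l\mathcal A_l^0,$$
with $C$ independent of $t$ and $\psi$. By linearity and Fatou's lemma, this holds for all $t\ge0$ and all complex $\psi\in H^k$.

Concentrating $\hat\psi$ near $\pm\xi_0$ shows that $e^{\mathrm it\mathcal A^0(\xi_0)}$ is bounded over $t\in\mathbb R$. Hence $\mathcal A^0(\xi_0)$ is diagonalizable with real spectrum, contradicting (★). ∎

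### D. Proofs for the infinite-horizon setting

**Proof of Theorem 6.** Change coordinates linearly so that $X=I$. In this proof, $\mathbb R^N$ carries the inner product $\langle z,z'\rangle=z^\top\Theta z'$. Norms and inequalities for $N\times N$ matrices refer to it.

*Step 1: a weighted estimate.* By (9),
$$\bar{\mathcal A}(x,Px;x)=a_0I+\operatorname{diag}(a_i)(I-\mu),$$
where $a_0=x^\top A^0_{\rm CL}x$ and $a_i=x^\top(A^i_{\rm CL}-A^0_{\rm CL})x$. The second term is similar to $(I-\tilde\mu)^{1/2}\operatorname{diag}(a_i)(I-\tilde\mu)^{1/2}$. Its eigenvalues are therefore at most $(1+\rho(\mu))\max\{0,a_1,\dots,a_N\}$. By Assumption 2(i), $\bar{\mathcal A}(x,Px;x)\preceq-2c|x|^2I$ for some $c>0$.

Let $\mathcal C_l$ be $\Theta$-symmetric. Suppose that $\mathcal C_l-\bar{\mathcal A}_l(x,Px)$ vanishes at the origin and has sufficiently small first derivatives. Then, for a fixed constant $L$,
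$$\sum_lx_l\mathcal C_l\preceq-c|x|^2I,\qquad\Big\|\sum_l\partial_l\mathcal C_l\Big\|\le L. \tag{22}$$
Let $\nu>0$, and let $w\in C^1$ satisfy $|w|^2=O(|x|^{\nu-n+1})$ at the origin. Integrating (16) against $|x|^{-\nu}$ over a centered ball gives
$$2\int\langle w,\mathcal C\cdot\nabla w\rangle|x|^{-\nu}\le-(c\nu-L)\int|w|^2|x|^{-\nu}. \tag{23}$$
Indeed, the outer boundary term is nonpositive by (22), and the term on a small inner sphere tends to zero. The same inequality holds on $\mathbb R^n$ when the integrals converge.

Fix $\ell\ge3$ with $2c\ell>L$, and take $\nu=2\ell$. Then any solution of $\mathcal C\cdot\nabla w=0$ with $w=O(|x|^\ell)$ vanishes on the ball. In particular, Assumption 2(ii) holds automatically in degrees at least $\ell$.

*Step 2: uniqueness.* By (11), the difference $W$ of two solutions satisfies $\mathcal C\cdot\nabla W=0$. Here $\mathcal C_l$ is $C^2$ and equals $\bar{\mathcal A}_l(x,Px)+O(|x|^2)$.

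If the first nonzero Taylor term of $W$ had degree between $3$ and $\ell$, it would lie in the kernel of $\mathcal L$. Hence $W=O(|x|^\ell)$, and Step 1 gives $W=0$ on a small ball.

*Step 3: an approximate solution.* Set $\kappa=\ell+n+3$. Let $K>\kappa+1$ be an integer, to be fixed in Step 4.

We have $\mathcal H(x,Px)=O(|x|^3)$. Adding a homogeneous term $W_j$ of degree $j\ge3$ to the value changes the residual by $\mathcal LW_j+O(|x|^{j+1})$. By Assumption 2(ii), we can therefore build a polynomial $V_K=\frac12x^\top Px+O(|x|^3)$ with $\mathcal H(x,\nabla V_K)=O(|x|^{K+1})$.

We seek $V(x)=V_K(x)+\delta^2v(x/\delta)$ with $\delta>0$ small. For $|y|\le1$, the equation for $v$ is the stationary form of (13), with $\varepsilon=0$, quadratic part $\chi(y)\mathcal Q(\delta y,\cdot)$, and
$$\phi=\delta^{-2}\chi(y)\,\mathcal H(\delta y,\nabla V_K(\delta y)),$$
$$\mathcal B_l=\delta^{-1}\chi(y)\,\mathcal A_l(\delta y,\nabla V_K(\delta y))+(1-\chi(y))\,\bar{\mathcal A}_l(y,Py).$$
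The cutoff preserves $\Theta$-symmetry. The difference $\mathcal B_l-\bar{\mathcal A}_l(y,Py)$ is supported in $|y|\le2$ and vanishes at the origin. Each of its derivatives is $O(\delta)$.

Let $v(\tau)$ solve the evolution equation (13) with $v(0)=0$. By Lemma 7, it belongs to every Sobolev space on its maximal interval. Let $z(\tau)$ collect its derivatives of order at most $K$ at the origin. Since $\phi=O(|y|^{K+1})$ and $\mathcal B_l(0)=0$, equation (17) gives $|\dot z|\le C|z|$ on compact time intervals. Thus $z\equiv0$, and $v=O(|y|^{K+1})$.

*Step 4: a bound for all times.* By Step 3, the norm
$$\|v\|_*^2:=\sum_{|\alpha|\le\kappa}\int|\partial^\alpha v|^2\,|y|^{2|\alpha|-2K-n}\,dy$$
is finite, and $\|\phi\|_*=O(\delta^{K-1})$. Sobolev's inequality on rescaled annuli gives
$$|\partial^\beta v(y)|\le C_K|y|^{K-|\beta|}\|v\|_*,\qquad|\beta|<\kappa-n/2. \tag{24}$$
Suppose that $\|v\|_*\le\eta$, where $\eta$ and $\delta$ are small depending on $K$. Then the matrices $\mathcal C_l$ in (17) satisfy (22). We now bound the terms of $h_\alpha$ in the weighted $L^2$ norm used for $\partial^\alpha v$.

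For small $\delta$, we have $|\partial^\beta\mathcal B_l|\le C|y|^{1-|\beta|}$ for $1\le|\beta|\le\kappa$, with $C$ independent of $K$. The linear terms are therefore bounded by $C\|v\|_*$, again with $C$ independent of $K$.

The quadratic terms are supported in $|y|\le2$ and have $|\beta|\le\kappa/2+1<\kappa-n/2$. By (24) and $|\beta|+|\beta'|\le|\alpha|+2$,
$$|y|^{|\alpha|}|\partial^\beta v||\partial^{\beta'}v|\le C_K\|v\|_*\,|y|^{|\beta'|}|\partial^{\beta'}v|.$$
They thus contribute at most $\|v\|_*$ when $\eta$ is small.

Apply (23) to each $\partial^\alpha v$, with $\nu=2K+n-2|\alpha|$, and sum. This gives
$$\frac d{d\tau}\|v\|_*^2\le-\big(2c(K-\kappa)-C_0\big)\|v\|_*^2+2\|\phi\|_*\|v\|_*,$$
where $C_0\ge L$ is independent of $K$. Choose $K$ so that the bracket is at least two. Then choose $\eta$, and finally $\delta$ with $\|\phi\|_*<\eta$. By continuity, $\|v(\tau)\|_*\le\|\phi\|_*$ throughout the maximal interval.

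The quadratic term of the equation is unchanged if $v$ is replaced by $\chi(y/2)v$. Hence (14) holds with $[\chi(y/2)v]$ in place of $[v]$. This quantity is bounded by (24), so $v$ exists for all $\tau\ge0$.

*Step 5: convergence.* The derivative $w=\partial_\tau v$ solves $\partial_\tau w=\mathcal C\cdot\nabla w$. By (23), it decays exponentially in $L^2(|y|^{-2K-n}dy)$. Hence $v(\tau)$ converges in that space to a limit $v_\infty$.

By Step 4 and compactness, the convergence also holds in $C^\ell$ on compact sets away from the origin. The limit solves the stationary equation and satisfies $|\partial^\beta v_\infty|\le C|y|^{K-|\beta|}$ for $|\beta|\le\ell$. Since $K>\ell$, it is $C^\ell$ at the origin as well. This proves (a).

*Step 6: verification.* Each $A^i_{\rm CL}$ is a convex combination of two matrices in Assumption 2(i). Thus $|x|^2$ decays exponentially along the true and the fictitious closed loops on a small ball $\Omega$.

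Along any admissible deviation, $V^i(x(t))\to0$. Hence (12) holds in the limit $T\to\infty$, and (3) follows. This proves (b). ∎
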